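# A Square-Root Law for the Risk of Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic recourse tells rejected users how to get accepted. It is known to increase the risk of the Bayes classifier even when users truly improve. The known remedy is to choose the classifier in anticipation of recourse, and we determine exactly how far this remedy goes. If the Bayes risk is $\rho$, then the best risk attainable with recourse is at most an explicit function $\Psi_0(\rho)\sim\sqrt{2\rho}$, and this bound is sharp for every $\rho\in(0,1/2)$. For instance, a Bayes risk of 1% can turn into a risk of 12.8% that no classifier avoids. We also find the exact curve when only a fraction of the users truly improve. In fixed dimension, the sharp bound for small $\rho$ is $\sqrt{2K\rho/(K+1)}$, where $K$ is the strict kissing number of the cost norm. Finally, sending users to their most favorable affordable counterfactual only improves the worst case to about $\sqrt\rho$.

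## 1 Introduction

When a model turns down an application for a loan or a job, algorithmic recourse offers the applicant a change of features that reverses the decision. The usual recommendation is the cheapest such change (Wachter et al., 2017; Ustun et al., 2019). People who follow it alter the population on which the model operates.

Fokkema, Garreau and van Erven (2024) studied the effect on the risk. They distinguish *compliant* users, whose class probabilities change along with their features, from *defiant* users, whose class probabilities stay the same. In both cases recourse increases the risk of the Bayes classifier. Their one positive result concerns compliant users and a deployer who strategizes. If the model class is invariant under recourse, as the linear classifiers are, then compensating for recourse lowers the risk by a quantity $\Delta$. They expect $\Delta$ to be positive in general, and prove this for two Gaussians with a common covariance.

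This leaves open how much strategizing can guarantee. Consider a bank that accepts a small group of applicants with a default probability of 10%. This contributes little to its risk, until a large group of correctly rejected applicants acquires the same profile. Each of them has truly improved, but one in ten defaults. The bank must either tolerate these errors or stop accepting the original group.

**Main Contributions.** We compare the Bayes risk with the smallest risk that *any* classifier attains under recourse, as defined in Section 2. Section 3 gives the exact worst-case relation between the two, for compliant users and for every mixture with defiant users. A threshold on the class probability achieves the upper bound under every recourse mechanism. The lower bound holds for Euclidean costs, and it shows that $\Delta$ can be below $-0.22$. Section 4 finds the sharp constant of the resulting square-root law in every finite-dimensional normed space. Section 5 finds the exact curve when counterfactuals are chosen for their class probability instead of their cost.

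**The Limits of Strategizing.** For compliant users, strategizing ensures that the risk with recourse tends to zero with the Bayes risk. It cannot keep the two within any constant factor, even with full knowledge of the distribution and a free choice of classifier and counterfactuals.

### 1.1 Further Related Work

**Learning with Improvements.** Shrivastava et al. (2026) study the compliant model for linear classifiers and monotone single-index class probabilities. They show that the shifted Bayes classifier does at least as well as the unshifted one after users respond. Attias et al. (2025) consider deterministic labels, and show that improvements can raise the best error of a restricted class from $0$ to $1/2$. That gap disappears when all classifiers are allowed. Sharma and Sun (2025) reach the Bayes error for linear separators under bounded noise and distributional assumptions. To our knowledge, no earlier work determines the worst-case optimal risk over all classifiers in terms of the Bayes risk.

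**Strategic Classification.** The defiant case is the setting of Hardt et al. (2016), in which Trachtenberg and Rosenfeld (2025) show that even unrestricted classifiers can lose accuracy. Our lower bound uses the fact that accepting a cheap target can divert users from a better one. This effect appears in the work of Ahmadi et al. (2022a,b). Olckers and Walsh (2023) study a deployer who may withhold recourse, which our lower bounds do not allow. Our upper bounds use the standard device of averaging over a random threshold.

## 2 Framework and Main Definitions

We use the framework of Fokkema et al. (2024) with the $0/1$ loss.

### 2.1 General Framework

Features lie in a closed convex set $\mathcal X\subseteq\mathbb R^d$, and $+1$ is the favorable label. A *population* consists of the distribution $\mu$ of the initial features $X_0$ and a continuous function $q(x)=P(Y=-1\mid X_0=x)$. Its Bayes risk is
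$$R^*=\int\min\{q,1-q\}\,d\mu .$$
We call the population *regular* if $\mu$ has a positive Lebesgue density on all of $\mathcal X$. All our lower bounds use regular populations, so they do not depend on how $q$ is defined away from the data.

We identify a classifier with the closed set $A\subseteq\mathcal X$ that it accepts. Accepted users stay where they are. A *recourse mechanism* specifies, for each nonempty $A$, a counterfactual $\varphi_A(x)\in A$ for every rejected $x$, and the probability $r_A(x)$ that the user moves there. Both are Borel in $x$. If $A=\emptyset$, nobody moves.

A user who moves is defiant with probability $\delta\in[0,1)$ and compliant with probability $\gamma=1-\delta$. Thus $\delta=0$ is the compliant case. The error probability for a user who starts at $x$ is
$$
L_A(x)=\begin{cases}q(x),&x\in A,\\[2pt] (1-r_A(x))(1-q(x))+r_A(x)\big[\delta q(x)+\gamma q(\varphi_A(x))\big],&x\notin A.\end{cases}
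$$
The risk with recourse and its optimal value are
$$R(A)=\int L_A\,d\mu,\qquad V=\inf_{A}R(A).$$
The *threshold classifiers* are the sets $A_t=\{x:q(x)\le t\}$, including $A_{-\infty}=\emptyset$.

### 2.2 Specializing the Framework

Let the cost be a norm, scaled so that users have budget $1$, and write $B(x,\beta)$ for its closed balls. A mechanism is *budgeted* if $r_A(x)=\mathbf 1\{\operatorname{dist}(x,A)\le1\}$ and every user who moves stays within $B(x,1)$. We single out two budgeted mechanisms, with ties broken by any Borel rule:

- **(Nearest)** $\varphi_A(x)$ is a closest point of $A$. This is the mechanism in the strategic examples of Fokkema et al.
- **(Best)** $\varphi_A(x)$ minimizes $q$ over $A\cap B(x,1)$ whenever this set is nonempty.

## 3 Risk Increase for the Best Strategic Classifier

In this section we find the exact worst case of $V$ given the Bayes risk. The proofs are in Appendix A. For $s\ge0$, let $N(s)=2+2\delta+\gamma s$ and
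$$
\rho_\delta(s)=\frac{\gamma\,(s-1+e^{-s})}{2N(s)},\qquad v_\delta(s)=\frac12-\frac{\gamma\,(1+e^{-s})}{2N(s)}. \tag{1}
$$
Both functions are strictly increasing. For $\rho_\delta$ this holds because $(s-1+e^{-s})/s$ and $s/N(s)$ are increasing. Since $\rho_\delta$ has range $[0,\frac12)$, the relation
$$\Psi_\delta(\rho_\delta(s))=v_\delta(s)$$
defines a continuous increasing function $\Psi_\delta$ on that interval.

**Theorem 1 (Exact Worst-Case Risk).** *Let $\delta\in[0,1)$ and $\rho\in(0,\frac12)$.*

*(a) For every population with $R^*\le\rho$ and every recourse mechanism, some threshold classifier satisfies $R(A_t)\le\Psi_\delta(\rho)$.*

*(b) For every $\epsilon>0$ there is a regular population, on a simplex in some $\mathbb R^n$, such that a linear classifier has risk at most $\rho$ without recourse, but*
$$V\ge\Psi_\delta(\rho)-\epsilon$$
*under the Euclidean nearest mechanism. Its class probability $1-q$ is nondecreasing in every feature. If $\delta=0$, the same statement holds on $\mathcal X=\mathbb R^n$, without the monotonicity.*

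For $\delta=0$ and $s\to0$ we have $\rho_0(s)\sim s^2/8$ and $v_0(s)\sim s/2$. This gives the square-root law
$$\Psi_0(\rho)\sim\sqrt{2\rho}\qquad(\rho\to0).$$
The largest unavoidable increase in risk for compliant users is
$$\max_\rho\,\big(\Psi_0(\rho)-\rho\big)=\max_{s\ge0}\frac{1-e^{-s}}{2+s}\approx0.222,$$
attained where $e^s=s+3$. If some users are defiant, the worst case no longer vanishes with the Bayes risk, since $\Psi_\delta(0)=\delta/(1+\delta)$.

Part (b) applies directly to the positive result of Fokkema et al. (2024, Section 5). Linear classifiers on $\mathbb R^n$ are invariant under recourse. For this class, $\Delta$ is the best linear risk without recourse minus the risk with recourse of the compensating classifier. Hence $\Delta\le\rho-\Psi_0(\rho)+\epsilon$ in our example, which can be below $-0.22$. Their condition $\Delta>0$ therefore cannot be dropped, and no larger model class repairs the loss.

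### 3.1 Ladder Example

We describe the extremal populations for $\delta=0$. A mass $w$ of surely negative users sits near the origin. Within their budget lie $n$ small groups, the *rungs*, with $q$-values $t_1<\dots<t_n<\frac12$. The rungs cannot reach each other, and the riskier rungs are slightly closer to the origin. The central users therefore move to the riskiest rung that is accepted.

Suppose that rungs $1,\dots,j-1$ are accepted, and set $t_0=0$. Adding rung $j$, of mass $m_j$, saves $m_j(1-2t_j)$ on its members and costs $w(t_j-t_{j-1})$ on the central users. We choose the masses so that these amounts cancel. Then nothing does better than rejecting everyone.

Five rungs fit in the Euclidean plane. With $t_j=(1-1.3^{-j})/2$, $w=4/7$ and $m_j=3/35$, Lemma 5 gives a regular population on $\mathbb R^2$ with $R^*<0.11$ and $V>0.318$.

### 3.2 Gaussian Example

An unbounded ratio $V/R^*$ also occurs for two Gaussians, once their variances may differ. For $0<\eta\le\frac14$, let $P(Y=+1)=\eta$. Let $X_0\in\mathbb R$ have distribution $\mathcal N(0,\eta^4)$ in the positive class and $\mathcal N(0,1)$ in the negative class. For compliant users and every budgeted mechanism,
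$$R^*\le\eta^2\Big(1+\sqrt{2\ln(1/\eta)}\Big),\qquad V\ge\eta/15. \tag{2}$$
This matches the square-root law up to a logarithmic factor.

## 4 Risk Increase in Fixed Dimension

Theorem 1(b) lets the dimension grow to make room for many rungs. In a given normed space, the number of rungs is at most
$$K=\max\big\{|Z|:Z\subseteq B(0,1),\ \|z-z'\|>1\text{ for all distinct }z,z'\in Z\big\}.$$
This is the *strict kissing number*, or strict Hadwiger number, known from the study of minimum spanning trees (Robins and Salowe, 1995). We show that no other construction beats the ladder to leading order. The proof is in Appendix B.

**Theorem 2 (Sharp Constant for Every Norm).** *Fix a norm on $\mathbb R^d$, and consider compliant users under the nearest mechanism.*

*(a) Every population satisfies*
$$V\le\sqrt{\frac{2K}{K+1}\,R^*}.$$

*(b) Let $W(\rho)$ be the supremum of $V$ over regular populations on $\mathbb R^d$ with $R^*\le\rho$. Then*
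$$\lim_{\rho\to0}\frac{W(\rho)}{\sqrt\rho}=\sqrt{\frac{2K}{K+1}}.$$

For the Euclidean norm in dimensions $1$, $2$ and $3$ we have $K=2$, $5$ and $12$. The sharp constants are therefore $\sqrt{4/3}$, $\sqrt{5/3}$ and $\sqrt{24/13}$. Theorems 1(b) and 2(a) together also give $\Psi_0(\rho)\le\sqrt{2\rho}$ for every $\rho$.

The classifier behind part (a) accepts only a well-separated set of points, selected in order of increasing $q$. Every user then has at most $K$ affordable options, which limits the number of risk levels to which they can be diverted.

## 5 Risk Increase with the Best Counterfactuals

Fokkema et al. point out that a counterfactual method must take the class probability into account to get around their negative results. Improvement-focused recourse (König et al., 2023) works in this direction. We now determine the most that such a choice can achieve. Let
$$\Psi_{\rm best}(\rho)=\tfrac12\Big(\sqrt{\rho^2+4\rho}-\rho\Big),$$
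which is the positive solution $t$ of $t^2/(1-t)=\rho$. The following result is proved in Appendix C.

**Theorem 3 (Exact Worst-Case Risk, Best Counterfactuals).** *Let users be compliant and let $\rho\in(0,\frac12)$.*

*(a) Under the best mechanism, every population with $R^*\le\rho$ has a threshold classifier with $R(A_t)\le\Psi_{\rm best}(\rho)$.*

*(b) For every $\epsilon>0$ there is a regular population on $\mathbb R$ with $R^*\le\rho$ such that $V\ge\Psi_{\rm best}(\rho)-\epsilon$ for every mechanism in which all rejected users within distance $1$ of $A$ move.*

Part (b) puts no restriction on the counterfactuals. It also covers $r_A\equiv1$, where everyone implements recourse.

### 5.1 Discussion

Table 1 evaluates the two exact curves. For small $\rho$, the choice of counterfactuals accounts for a factor $\sqrt2$. The square root itself comes from the obligation to admit everyone who can afford to reach an accepted point.

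*Table 1: Worst-case optimal risk with compliant users.*

| Bayes risk $\rho$ | 0.001 | 0.01 | 0.05 | 0.1 |
|---|---|---|---|---|
| Nearest counterfactual, $\Psi_0(\rho)$ | 0.043 | 0.128 | 0.252 | 0.322 |
| Best counterfactual, $\Psi_{\rm best}(\rho)$ | 0.031 | 0.095 | 0.200 | 0.270 |

## 6 Conclusion

We have determined what a strategic deployer can guarantee under recourse in terms of the Bayes risk. Even for fully compliant users, the guarantee is only of order $\sqrt{R^*}$. Any proof that recourse is beneficial thus needs assumptions on the distribution, and invariance of the model class is not enough.

Our extremal populations have class probabilities that vary sharply within one budget, so it would be useful to know the corresponding curves under smoothness assumptions. In fixed dimension we have found the sharp leading constant for the nearest mechanism, but the full curve remains open.

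## A Proofs for Section 3

Put $T=(1-e^{-s})/2$ and $N=N(s)$. Adding and subtracting the expressions in (1) gives
$$v_\delta(s)+\rho_\delta(s)=1-\frac2N,\qquad v_\delta(s)-\rho_\delta(s)=\frac{2(\delta+\gamma T)}{N}. \tag{3}$$

### A.1 A Random Threshold

Let $0<T<\frac12$ and $1\le\kappa\le1/T$, and set $a=1-\kappa T$. Define
$$G(y)=\kappa\,\frac{T-y}{1-2y}\quad(0\le y\le T),\qquad G(y)=0\quad(y>T).$$
This function is continuous and nonincreasing, with $G(0)\le1$. So there is a random variable $\tau\in\{-\infty\}\cup[0,T]$ with $\Pr(\tau\ge y)=G(y)$ for all $y\ge0$. Expectations below are over $\tau$.

**Lemma 4.** *Suppose that on $\{x:q(x)>\frac12\}$ there is a jointly Borel bound $M(x,\tau)\ge L_{A_\tau}(x)$ with*
$$\mathbb E\,M(x,\tau)\le(1-2p)a+p,\qquad\text{where }p=1-q(x). \tag{4}$$
*If $R^*\le\rho$, then some threshold classifier has risk with recourse at most $1-\rho-\kappa(T-\rho)$.*

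*Proof.* Since $1-2a=2\kappa T-1\le\kappa-1$, the right side of (4) is at most $a+(\kappa-1)p$.

Now consider a user with $q=q(x)\le\frac12$. If $\tau\ge q$, the loss is $q$. If $\tau<q$, staying has loss $1-q$, and moving, when possible, has loss at most $\delta q+\gamma\tau\le q\le1-q$. So we may take $M(x,\tau)=1-q-(1-2q)\mathbf 1\{\tau\ge q\}$, for which
$$\mathbb E\,M(x,\tau)=1-q-\kappa\max\{T-q,0\}\le a+(\kappa-1)q.$$

Thus $\mathbb E\,M(x,\tau)\le a+(\kappa-1)\min\{q(x),1-q(x)\}$ for all $x$. By Fubini's theorem, some value $t$ of $\tau$ satisfies
$$R(A_t)\le\int M(x,t)\,d\mu(x)\le a+(\kappa-1)\rho=1-\rho-\kappa(T-\rho).\qquad\square$$

### A.2 Proof of Theorem 1(a)

Choose $s>0$ with $\rho=\rho_\delta(s)$, and let $T=(1-e^{-s})/2$. Set
$$J=\int_0^T\frac{T-y}{1-2y}\,dy=\frac T2-\frac{se^{-s}}4,\qquad\frac1\kappa=(1+\delta)T+\gamma J.$$
Then $T\le1/\kappa\le2T<1$, so $\kappa$ is admissible.

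Consider a user with $p=1-q(x)<\frac12$, who lies outside $A_\tau$. Under any mechanism, the loss of this user is at most
$$M=\begin{cases}p,&\tau=-\infty,\\ \max\{p,\ \delta(1-p)+\gamma\tau\},&\tau\ge0.\end{cases}$$
The function $H(p)=\mathbb E\,M$ is convex on $[0,\frac12]$. Its endpoint values are $H(\frac12)=\frac12$ and
$$H(0)=\delta G(0)+\gamma\int_0^TG(y)\,dy=\kappa(\delta T+\gamma J)=a.$$
Convexity now gives (4).

Finally, $N\rho=\gamma(s-2T)/2$, so
$$N(T-\rho)=2(1+\delta)T+\gamma\Big(T-\frac{se^{-s}}2\Big)=\frac2\kappa.$$
The bound of Lemma 4 is therefore $1-\rho-2/N$, which equals $v_\delta(s)$ by (3). $\square$

### A.3 Ladders

Fix levels $0\le t_1<\dots<t_n<\frac12$. Put $h_0=0$ and $h_j=\delta+\gamma t_j$, and define masses by
$$m_j=w\,\frac{h_j-h_{j-1}}{1-2t_j},\qquad w+\sum_{j=1}^nm_j=1. \tag{5}$$
Let $\bar\rho=\sum_jm_jt_j$ and $\bar v=\sum_jm_j(1-t_j)$. Then
$$\bar v+\bar\rho=1-w,\qquad\bar v-\bar\rho=wh_n. \tag{6}$$

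Suppose that $\mathcal X$ has nonempty interior and contains $0$ and points $z_1,\dots,z_n$ with
$$1>\|z_1\|>\dots>\|z_n\|>0,\qquad\|z_i-z_j\|>1\quad(i\ne j). \tag{7}$$
If $\delta>0$, suppose also that, for every $j$,
$$y\in\mathcal X,\ \|y-z_j\|\le1.1\quad\Longrightarrow\quad\|y\|\le\|z_j\|. \tag{8}$$

Take any $\beta\in(0,0.1]$ small enough that
$$\|z_1\|+2\beta<1,\quad\|z_n\|>2\beta,\quad\|z_j\|-\|z_{j+1}\|>4\beta,\quad\|z_i-z_j\|>1+2\beta\ \ (i\neq j).$$
Let $C_0=\mathcal X\cap B(0,\beta)$ and $U_j=\mathcal X\cap B(z_j,\beta)$. These sets are disjoint and have positive volume. Let $q:\mathcal X\to[0,1]$ be any continuous function such that

- $q=1$ outside $U_1\cup\dots\cup U_n$;
- $q\ge t_j$ on $U_j$;
- $q=t_j$ on a Borel set $C_j\subseteq U_j$ of positive volume.

Let $\mu_0$ spread mass $w$ uniformly on $C_0$ and mass $m_j$ uniformly on $C_j$. For $\xi\in(0,1)$, let $\mu=(1-\xi)\mu_0+\xi\nu$, where $\nu$ is any distribution with a positive density on $\mathcal X$.

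**Lemma 5.** *The population $(\mu,q)$ is regular and has $R^*\le\bar\rho+\xi$. Under the nearest mechanism, $V\ge\bar v-\xi$.*

*Proof.* The first sentence is immediate. For the second, it suffices to show that $\int L_A\,d\mu_0\ge\bar v$ for every closed $A$.

A point within distance $1$ of a user in $C_j$, $j\geq1$, lies in no $U_i$ with $i\ne j$, so it has $q\ge t_j$. Since also $1-t_j\ge t_j$, we get $L_A\ge t_j$ on $C_j$.

Let $k$ be the largest $j\ge1$ for which some $x\in C_j$ has $L_A(x)<1-t_j$, and let $k=0$ if there is none. We claim that $L_A\ge h_k$ on $C_0$. This is trivial for $k=0$.

For $k\ge1$, such a user $x\in C_k$ ends at a point $y\in A$ with $\|y-x\|\le1$, where possibly $y=x$. If $\delta=0$, then $q(y)=L_A(x)<1$, which forces $y\in U_k$. If $\delta>0$, then (8) applies, since $\|y-z_k\|\le1+\beta$. In both cases $\|y\|\le\|z_k\|+\beta$.

Every user in $C_0$ is therefore within distance $\|z_k\|+2\beta<1$ of $A$. Their distance to $U_i$ for $i<k$ is at least $\|z_i\|-2\beta>\|z_k\|+2\beta$. So they end at an accepted point outside $U_1,\dots,U_{k-1}$, where $q\ge t_k$. They start from $q=1$, so their loss is at least $\delta+\gamma t_k=h_k$. This proves the claim.

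By (5), $wh_k=\sum_{j\le k}m_j(1-2t_j)$. Hence
$$\int L_A\,d\mu_0\ge wh_k+\sum_{j\le k}m_jt_j+\sum_{j>k}m_j(1-t_j)=\bar v.\qquad\square$$

### A.4 Proof of Theorem 1(b)

**Levels.** By continuity, choose $s>0$ with $\rho_\delta(s)<\rho$ and $v_\delta(s)>\Psi_\delta(\rho)-\epsilon$. Let $T=(1-e^{-s})/2$ and $t_j=T(j-1)/(n-1)$. As $n\to\infty$, (5) gives the Riemann sum
$$\frac1w=1+\delta+\gamma\sum_{j=2}^n\frac{t_j-t_{j-1}}{1-2t_j}\ \longrightarrow\ 1+\delta+\frac{\gamma s}2=\frac N2.$$
Comparing (6) with (3) shows that $\bar\rho\to\rho_\delta(s)$ and $\bar v\to v_\delta(s)$. Fix $n$ and $\xi$ such that $\bar\rho+\xi\le\rho$ and $\bar v-\xi\ge\Psi_\delta(\rho)-\epsilon$.

**Geometry.** Let $z_j=b_je_j\in\mathbb R^n$, where the $e_j$ are the standard basis vectors and $1>b_1>\dots>b_n>0.9$. Then (7) holds. For $\delta=0$, this already allows us to apply Lemma 5 on $\mathbb R^n$.

For general $\delta$, take $\mathcal X=\operatorname{conv}\{0,z_1,\dots,z_n\}$. To verify (8), write $y=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$, and suppose that $\|y\|>b_j$. Then
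$$b_j^2<\|y\|^2\le\alpha_j^2b_j^2+(1-\alpha_j)^2.$$
This implies $\alpha_j<1$ and $1-\alpha_j>b_j^2(1+\alpha_j)\ge b_j^2$. Consequently,
$$\|y-z_j\|^2=\|y\|^2+b_j^2-2\alpha_jb_j^2>2b_j^2(1-\alpha_j)>2b_j^4>1.1^2.$$
So (8) holds, and Lemma 5 gives the lower bound on $V$.

**Linear Classifier.** Take $\beta<0.4/\sqrt n$. The halfspace $\{\sum_ix_i\ge\frac12\}$ then contains every $U_j$ and misses $C_0$. Its risk without recourse is at most $\bar\rho+\xi\le\rho$.

**Monotonicity.** On the simplex, take
$$q(x)=1-\sum_j(1-t_j)\,\psi(x_j/b_j),$$
where $\psi$ is continuous and nondecreasing, equals $0$ up to $1-\beta/2$, and equals $1$ from $1-\beta/4$ on. The simplex has diameter less than $2$, so $x_j/b_j\ge1-\beta/2$ implies $x\in U_j$. Hence $q$ meets the requirements of Section A.3, with $C_j=\{x\in\mathcal X:x_j/b_j\ge1-\beta/4\}$, and $1-q$ is nondecreasing in every coordinate. $\square$

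### A.5 Details for the Gaussian Example

Let $Z$ be standard normal and $u=\sqrt{2\ln(1/\eta)}$. Without recourse, accepting $[-\eta^2u,\eta^2u]$ has risk at most
$$\frac{2\eta^2u}{\sqrt{2\pi}}+\eta\Pr(|Z|>u)\le\eta^2u+\eta e^{-u^2/2}=\eta^2(u+1).$$

For the lower bound, the odds $(1-q)/q$ are largest at $0$, where they equal $1/(\eta(1-\eta))$. Hence $q\ge\eta(1-\eta)/(1+\eta)\ge0.6\,\eta$ everywhere.

If $A$ contains a point $z\in[-2,2]$, then all users in $[z-1,z+1]$ end up accepted. Their mass is at least $\frac34\Pr(1\le Z\le3)>0.117$, so $R(A)\ge0.07\eta$. Otherwise all users in $[-1,1]$ stay rejected, so $R(A)\ge\eta\Pr(|Z|\le\eta^{-2})\ge\eta/2$. This proves (2). $\square$

## B Proofs for Section 4

We first justify the stated values of $K$. If $z,z'\in B(0,1)$ and $\|z-z'\|>1$, then the convex function $\lambda\mapsto\|\lambda z-z'\|$ is at most $1$ at $\lambda=0$ and exceeds $1$ at $\lambda=1$. It therefore exceeds $1$ for all $\lambda\ge1$. So the points in the definition of $K$ can be pushed to the unit sphere one at a time.

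For the Euclidean norm, $K$ thus counts unit vectors with pairwise angles above $60^\circ$. This gives $2$ on the line and $5$ in the plane. In $\mathbb R^3$ the icosahedron gives $12$, which is optimal because the ordinary kissing number is $12$ (Schütte and van der Waerden, 1953).

### B.1 Proof of Theorem 2(a)

Call a set *separated* if all its pairwise distances exceed $1$. Separated sets are closed and countable. Fix $\epsilon>0$ and let $S_{-1}=\emptyset$. For $k=0,\dots,\lceil1/\epsilon\rceil$, extend $S_{k-1}$ to a maximal separated subset $S_k$ of $\{q\le k\epsilon\}$. Let $S$ be the last of these sets.

For every $x\in\mathcal X$, the set $S\cap B(x,1)$ has at most $K$ points. One of them satisfies $q(z)\le q(x)+\epsilon$, by maximality of $S_k$ for $k=\lceil q(x)/\epsilon\rceil$.

For $t\ge0$, consider the classifier $S^t=\{z\in S:q(z)\le t\}$, and let
$$g_x(t)=\max\big(\{0\}\cup\{q(z):z\in S^t\cap B(x,1)\}\big).$$
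A user who ends up accepted has loss at most $g_x(t)$. A user can stay rejected only if $t<q(x)+\epsilon$. Hence
$$L_{S^t}(x)\le(1-q(x))\,\mathbf 1\{t<q(x)+\epsilon\}+g_x(t), \tag{9}$$
and the right side is jointly Borel in $(x,t)$.

Fix any $T>0$. The values of $q$ on $S\cap B(x,1)$ cut $[0,T]$ into at most $K+1$ intervals, of lengths $l_i$. On the interior of each interval, $g_x$ equals its left endpoint. By the Cauchy–Schwarz inequality,
$$\int_0^Tg_x(t)\,dt=\frac{T^2}2-\sum_i\frac{l_i^2}2\le\frac{T^2}{2}\cdot\frac K{K+1}.$$
Average (9) over $t\in[0,T]$ and $x\sim\mu$, and use $q(1-q)\le\min\{q,1-q\}$. This gives
$$V\le\frac{R^*+\epsilon}T+\frac{KT}{2(K+1)}.$$
Minimizing over $T$ and letting $\epsilon\to0$ completes the proof. $\square$

### B.2 Proof of Theorem 2(b)

Part (a) gives the upper bound. For the lower bound, take $K$ separated points in $B(0,1)$. None of them is $0$, because $K\ge2$. Multiplying them by suitable factors slightly below $1$ and reordering gives (7).

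Use the levels $t_j=j\eta$ for $j=1,\dots,K$. As $\eta\to0$, (5) gives $m_j=\eta(1+O(\eta))$, so
$$\bar v=K\eta\,(1+O(\eta)),\qquad\bar\rho=\tfrac12K(K+1)\eta^2\,(1+O(\eta)).$$
For small $\rho$, continuity lets us choose a small $\eta$ with $\bar\rho=\rho-\rho^2$. Lemma 5 with $\xi=\rho^2$ then yields
$$W(\rho)\ge\bar v-\rho^2=\sqrt{\frac{2K}{K+1}\,\rho}\ \big(1-O(\sqrt\rho)\big).\qquad\square$$

## C Proofs for Section 5

### C.1 Proof of Theorem 3(a)

Let $t=\Psi_{\rm best}(\rho)\in(0,\frac12)$. We apply Lemma 4 with
$$T=2t(1-t),\qquad\kappa=\frac1{t(2-t)}=\frac1{T+t^2},\qquad a=\kappa t^2.$$
These satisfy $T<\frac12$ and $1\le\kappa\le1/T$. The identity
$$t^2(1-2y)-y(T-y)=(y-t)^2$$
shows that $yG(y)\le a$ for all $y\ge0$.

Consider a user with $p=1-q(x)<\frac12$, and let $y=y(x)$ be the minimum of $q$ on $\mathcal X\cap B(x,1)$. This is a Borel function of $x$, since its sublevel sets are closed. Under $A_\tau$ and the best mechanism, the user has loss $y$ if $\tau\ge y$, and loss $p$ otherwise. The expected loss is
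$$yG(y)+p\,(1-G(y)).$$
For fixed $y$ this is affine in $p$. It is at most $a$ at $p=0$. It is at most $\frac12$ at $p=\frac12$, because $G(y)=0$ for $y\ge\frac12$. So (4) holds.

Substituting $\rho=t^2/(1-t)$ gives $\kappa(T-\rho)=(1-2t)/(1-t)$. The bound of Lemma 4 is therefore
$$1-\frac{t^2}{1-t}-\frac{1-2t}{1-t}=t.\qquad\square$$

### C.2 Proof of Theorem 3(b)

Use the population of Section A.3 on $\mathbb R$, with $\delta=0$, $n=1$, $z_1=\frac12$ and $t_1=t\in(0,\frac12)$. Then $m_1=t/(1-t)$, $\bar\rho=t^2/(1-t)$, and $q\ge t$ everywhere.

If $A$ meets $U_1$, then every user in $C_0\cup C_1$ is within distance $1$ of $A$ and ends up accepted. Wherever they go, their loss is at least $t$.

If $A$ misses $U_1$, then a user in $C_1$ either stays rejected or moves to a point with $q=1$. The risk under $\mu_0$ is then at least $m_1(1-t)=t$.

Hence $V\ge t-\xi$ and $R^*\le t^2/(1-t)+\xi$. Taking $t$ slightly below $\Psi_{\rm best}(\rho)$ and $\xi$ small completes the proof. $\square$
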